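# Learning Conjunctions of Variable Inequalities: A Factor of Four and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I$ be an acyclic set of $m$ predicates $[x_i>x_j]$. The SPEX algorithm of Bshouty, Drachsler-Cohen, Vechev and Yahav learns any conjunction over $I$ with $m$ membership queries. We determine how far this bound can be lowered. Every $I$ requires $m/4+\Omega(m/\log^2m)$ queries, and for every large $m$ there is an $I$ on which a polynomial time algorithm asks only $m/4+O(m(\log\log m)^4/\log^2m)$. Thus the approximation ratio of SPEX on acyclic sets is exactly 4. The same two estimates hold for the largest Hasse diagram guaranteed in an acyclic digraph with $m$ edges. Our algorithm is also within a factor $1+o(1)$ of optimal on every dense $I$.

## 1 Introduction

Bshouty et al. (2017) studied the exact learning of disjunctions and conjunctions of given predicates from membership queries. Their main application is a synthesizer that learns a pattern in a time-series chart by questioning a user. A pattern is a conjunction over an acyclic set $I$ of variable inequalities, and their algorithm SPEX learns it with one query per predicate. Their lower bound is stated in terms of the Hasse diagram of the class, and they do not determine how far it can be from $|I|$.

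We settle this question, including the second-order term up to a power of $\log\log|I|$. Let $\mathrm{OPT}(I)$ be the optimal worst-case number of queries. We prove
$$\frac m4+\frac{m}{512\ln^2(3m)}\;\le\;\min_{|I|=m}\mathrm{OPT}(I)\;\le\;\frac m4+O\!\left(\frac{m(\log\log m)^4}{\log^2m}\right),\tag{1}$$
where the minimum is over acyclic sets. So no algorithm saves a factor of 4 over SPEX on any set, and every smaller factor can be saved on some set. The smallest sets with $\mathrm{OPT}(I)\le(1/4+\varepsilon)|I|$ have size $\exp(\varepsilon^{-1/2+o(1)})$.

The bound $m/4$ alone follows from a random directed cut. Cuts cannot give the second term in (1), because some acyclic digraphs have no directed cut larger than $m/4+O(m^{4/5})$ (Alon et al., 2007). We use three layers whose sizes oscillate along the graph.

Most of the work is in the upper bound, which has two parts. The first is an algorithm that queries predicates individually only inside a graph that is nearly a Hasse diagram. The second is a weighted graph in which no Hasse diagram has much more than a quarter of the weight.

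Sections 2 and 3 give the model and two basic lemmas. Section 4 contains the algorithm and the lower bound, and Section 5 constructs the sets that attain (1). Section 6 discusses earlier work.

## 2 The Model and Class

A *graph* on $[n]$ is a set of pairs $(i,j)$ with $i<j$. Every acyclic digraph has this form after its vertices are renamed. For a graph $J$, let $\bar J$ be its transitive closure, and let
$$F_J=\bigwedge_{(i,j)\in J}[x_i>x_j].$$
Two graphs define the same function if and only if they have the same closure (Bshouty et al., 2017, Section 6.1).

The learner knows a graph $I$, and the teacher holds a target $F_J$ with $J\subseteq I$. A membership query $a\in\mathbb R^n$ returns $F_J(a)$. We denote by $\mathrm{OPT}(I)$ the least worst-case number of queries with which a deterministic learner identifies the target function.

SPEX asks at most $|I|$ queries. On the target $F_\emptyset$ each of its queries removes one predicate, so its worst case is exactly $|I|$.

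**Notations.** We write $i\prec j$ if $(i,j)\in\bar J$ for the target $J$. For a graph $H$ and vertex sets $A,B$, we write $H(A,B)=|H\cap(A\times B)|$.

## 3 Definitions and Preliminary Results

In this section, we introduce the graphs that give lower bounds and the queries that our algorithm asks.

### 3.1 Reduced Graphs

A graph is *reduced* if none of its edges has its ends joined by a directed path of length at least two. These are the Hasse diagrams of partial orders. Subgraphs of reduced graphs are reduced. Let $\Delta(I)$ be the largest size of a reduced subgraph of $I$.

**Lemma 1.** $\mathrm{OPT}(I)\ge\Delta(I)$.

*Proof.* If $H\subseteq I$ is reduced and $J\subseteq H$, then $\bar J\cap H=J$. Hence there are at least $2^{|H|}$ different targets. ∎

By the description of immediate descendants in Bshouty et al. (2017, Section 6.1), $\Delta(I)$ equals their lower bound $\max_G|\mathrm{De}(G)|$.

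### 3.2 Tests

**Lemma 2.** Suppose $\prec$ is known on $[j-1]$, and let $A\subseteq[j-1]$. One query decides whether some $i\in A$ satisfies $i\prec j$.

*Proof.* Let $U=\{v<j: i\preceq v\text{ for some }i\in A\}$. List $[j-1]\setminus U$, then $j$, then $U$, then the remaining vertices, each part in increasing order. Assign decreasing values along the list.

The violated edges of $J$ are those from $U$ to $[j]\setminus U$. Since $U$ is closed upwards in $[j-1]$, such an edge must end at $j$. One exists if and only if $i\prec j$ for some $i\in A$. ∎

We call this query a *test* of $A$.

## 4 The Algorithm

In this section, we describe a procedure, Scan, that reads the order $\prec$ directly. We then simulate it with few membership queries. Scan does not depend on $I$. Let $\gamma=1/\lceil n^{1/12}\rceil$.

> **Scan**
>
> Start with $S=Q=\emptyset$ and the $n\times n$ zero matrix $D$.
>
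> For $j=2,\dots,n$, and for $i=j-1,\dots,1$:
> 1. If $S$ contains a path from $i$ to $j$, do nothing.
> 2. Otherwise, if $(DD^TD)_{ij}>0$, add $(i,j)$ to $Q$ and set $D_{ij}=-\gamma$.
> 3. Otherwise, ask whether $i\prec j$. If so, add $(i,j)$ to $S$ and set $D_{ij}=1$.

Consider the final $S$ and $Q$. A triple $(u,v,w)$ is *bad* if
$$(u,v)\in\bar S\cup Q,\qquad (v,w)\in Q,\qquad (u,w)\notin\bar S.$$

**Lemma 3.** The following hold for every target.

1. $|S|=O(n^{23/12})$, and $S$ determines $Q$.
2. There are $O(n^{35/12})$ bad triples.
3. A vertex set with no bad triple induces a reduced subgraph of $Q$.

*Proof.* We have
$$\operatorname{tr}\big((DD^T)^2\big)=\sum_{i,i',j,j'}D_{ij}D_{i'j}D_{i'j'}D_{ij'}.$$
The terms with $i=i'$ or $j=j'$ contribute at most $2n^3$. When an entry $D_{ij}$ changes from $0$ to $t$, the sum of the other terms changes by $4t(DD^TD)_{ij}$, computed before the change. This is nonpositive in both Line 2 and Line 3. Hence the spectral norm of $D$ is at most $(2n^3)^{1/4}$, and for all $A,B\subseteq[n]$,
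$$|S(A,B)-\gamma Q(A,B)|\le 2n^{7/4}.\tag{2}$$

Taking $A=B=[n]$ bounds $|S|$. Given $S$, we recover $Q$ by running Scan and answering "yes" exactly on the pairs in $S$. This proves item 1.

Let $T_1$ count the bad triples with $(u,v)\in\bar S$, and let $T_2$ count those with $(u,v)\in Q$. For fixed $u$, no edge of $S$ leaves the set $\{v:(u,v)\in\bar S\}$. By (2), at most $2n^{7/4}/\gamma$ edges of $Q$ leave it. Thus $T_1\le2n^{11/4}/\gamma$.

For fixed $w$, let $A_w=\{u:(u,w)\notin\bar S\}$ and $B_w=\{v:(v,w)\in Q\}$. By (2),
$$T_2=\sum_wQ(A_w,B_w)\le\frac1\gamma\sum_w\big(S(A_w,B_w)+2n^{7/4}\big)\le\frac{T_1+2n^{11/4}}\gamma.$$
This proves item 2.

All edges of a path of length at least two from $i$ to $j$ are scanned before $(i,j)$. By Line 1, therefore, $Q\cap\bar S=\emptyset$. Let $v_0,\dots,v_r$, with $r\ge2$, be a path in $Q$ whose vertices contain no bad triple. Then $(v_0,v_2),(v_0,v_3),\dots,(v_0,v_r)$ lie in $\bar S$, by induction. Hence $(v_0,v_r)\notin Q$, which proves item 3. ∎

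We now turn Scan into a learner.

**Lemma 4.** There is a polynomial time algorithm that, given $I$, learns the target with at most $|Q\cap I|+O(n^{23/12}\log n)$ membership queries.

*Proof.* Suppose $\prec$ is known on $[j-1]$, and Scan has been simulated up to some point in iteration $j$. Tentatively finish the iteration, answering "no" to every question. Let $i_1,\dots,i_r$ be the vertices asked about, in order, and test this set.

If the test is negative, the tentative run is correct. Otherwise, a binary search over prefixes finds the first $i_h\prec j$. The tentative run is correct up to that question, so we answer it with "yes" and repeat from there. Over all iterations this takes at most $n+|S|(1+\lceil\log_2n\rceil)$ queries.

At the end of iteration $j$, test $\{i\}$ for each $(i,j)\in Q\cap I$. The pairs handled in Line 1 satisfy $i\prec j$, and those handled in Line 3 have been answered. So we know whether $i\prec j$ for every $(i,j)\in I$. This determines $\prec$ on $[j]$, since $u\prec j$ if and only if $u\preceq i\prec j$ for some $(i,j)\in I$. ∎

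### 4.1 Lower Bound

We now prove the left side of (1).

**Theorem 5.** Every acyclic $I$ with $m\ge1$ predicates satisfies
$$\mathrm{OPT}(I)\ge\Delta(I)\ge\frac m4+\frac m{512\ln^2(3m)}.$$

*Proof.* Let $L=\ln(3m)$. Choose $\omega>0$ with density $(e^{-\omega/\sqrt3}-e^{-\sqrt3m\omega})/(L\omega)$, which integrates to 1 by Frullani's formula. Recall that $\int_0^\infty e^{-a\omega}\sin(\omega t)\,d\omega/\omega=\arctan(t/a)$. For $1\le t\le m$ this gives
$$\mathbb E\sin(\omega t)=\frac{\arctan(\sqrt3t)-\arctan\big(t/(\sqrt3m)\big)}L\ge\frac\pi{6L}\ge\frac1{2L}.$$

Let $h(v)$ be the length of a longest path of $I$ ending at $v$. Then $1\le h(j)-h(i)\le m$ for $(i,j)\in I$. Choose $\theta$ uniformly in $[0,2\pi]$, independently of $\omega$. Put $\beta=1/(16L)$ and
$$u_v=\tfrac18\cos(\omega h(v)+\theta),\qquad b_v=\beta\sin(\omega h(v)+\theta).$$
Given $\omega$ and $\theta$, assign each vertex $v$ independently to layer 1, 2 or 3 with respective probabilities
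$$\tfrac14+u_v-\tfrac12b_v,\qquad\tfrac12+b_v,\qquad\tfrac14-u_v-\tfrac12b_v.$$

Keep the edges of $I$ that go up exactly one layer. They form a reduced graph. Given $\omega$ and $\theta$, the edge $(i,j)$ is kept with probability
$$\tfrac14+\tfrac12(u_i-u_j)+(u_ib_j-b_iu_j)-b_ib_j.$$
Here $\mathbb Eu_v=0$ and $\mathbb Eb_ib_j\le\beta^2/2$. Also, $u_ib_j-b_iu_j=\frac\beta8\sin(\omega(h(j)-h(i)))$. So each edge is kept with probability at least
$$\frac14+\frac\beta{16L}-\frac{\beta^2}2=\frac14+\frac1{512L^2}.$$
Lemma 1 completes the proof. ∎

### 4.2 Dense Sets

We next show that the algorithm is asymptotically optimal on all dense sets. This is not needed for (1).

We use the ordered removal lemma of Alon, Ben-Eliezer and Fischer (2017). For every family $\mathcal H$ of ordered graphs and every $\varepsilon>0$, it gives $q$ and $\delta>0$ with the following property. If $n$ is large and an ordered graph on $[n]$ cannot be made induced-$\mathcal H$-free by changing $\varepsilon n^2$ pairs, then it has at least $\delta n^r$ induced copies of some member of $\mathcal H$ on $r\le q$ vertices.

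**Theorem 6.** On every acyclic $I$ over $n$ variables, the algorithm of Lemma 4 asks at most $\Delta(I)+o(n^2)$ queries. In particular, if $|I|=\Omega(n^2)$, it asks at most $(1+o(1))\mathrm{OPT}(I)$ queries.

*Proof.* Let $\mathcal H$ consist of all graphs that are not reduced. By Lemma 3, only $O(n^{r-1/12})$ sets of $r$ vertices induce such a graph in $Q$. Hence $Q$ differs in $o(n^2)$ pairs from a reduced graph, uniformly over the targets. So $|Q\cap I|\le\Delta(I)+o(n^2)$. Apply Lemma 4 and Theorem 5. ∎

The error term cannot be replaced by $O(n^{2-c})$ for any $c>0$. Ruzsa and Szemerédi (1978) give tripartite graphs with $t=n^{2-o(1)}$ triangles in which every edge lies in exactly one triangle. Orient the edges according to the order of the three parts. Then $\Delta(I)=2t$. Each triangle has seven transitively closed subsets, and these can be chosen independently. Thus $\mathrm{OPT}(I)\ge t\log_27>1.4\,\Delta(I)$.

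## 5 Sets on Which a Quarter of the Queries Suffice

In this section, we prove the right side of (1). We bound the density of a reduced graph at one scale, sum over the scales, and then sample $I$ from the resulting weights.

### 5.1 One Scale

Fix a reduced graph $H$. For an interval $W$ of vertices, define $z(W)\in[-\frac12,\frac12]$ so that the largest antichain of $\bar H$ in $W$ has size $(\frac12+z(W))|W|$. If $W$ is cut into consecutive intervals $W_1,\dots,W_k$ of equal size $s$, let
$$\rho(W)=\frac1k\sum_{i=1}^{k-1}\frac{H(W_i,W_{i+1})}{s^2}.$$

If all the $W_i$ looked like $W$, a simple count would give $\rho(W)\le(\frac12-z(W))(\frac12+z(W))$. The next lemma charges the differences between them to a potential. The potential is small when $z$ is small, and this is what produces the exponent 2 in (1). The proof is in Appendix A.

**Lemma 7.** Let $0<\sigma\le\frac12$. There are $K=O(\log(1/\sigma))$, depending only on $\sigma$, and a function $\Psi$ on intervals such that $|\Psi(W)|\le K(|z(W)|+\sigma)$ and, for every cut as above,
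$$\rho(W)\le\frac14+\sigma^2-\frac{z(W)^2}2+\frac1k\sum_{i=1}^k\Psi(W_i)-\Psi(W).$$

### 5.2 A Weighted Graph

Let $d$ be large, $k=d^2$ and $N=k^d$. For $0\le\ell\le d$, partition $[N]$ into intervals of length $k^\ell$, which we say have *level* $\ell$. An interval of level $\ell\ge1$ has $k$ children. Put $y_\ell=\min(\ell,d-\ell)$.

If $a<b$ lie in consecutive children of an interval of level $\ell$, give the pair the weight
$$p(a,b)=\frac{y_\ell^2}{d^2k^{\ell-1}}\le1.$$
All other pairs have weight 0. Let $P$ be the total weight, and let $p(H)$ be the weight of the edges of $H$.

**Lemma 8.** We have $1\le P\le N^2$. Every reduced graph $H$ on $[N]$ satisfies $p(H)\le(\frac14+\varepsilon_d)P$, where $\varepsilon_d=O(\log^2d/d^2)$.

*Proof.* Apply Lemma 7 with $\sigma=1/d$. Let $\rho_\ell$ and $\Psi_\ell$ be the averages of $\rho$ and $\Psi$ over level $\ell$. Let $z_\ell$ be the root mean square of $z$ over that level.

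The graph $H$ has $Nk^{\ell-1}\rho_\ell$ edges between consecutive children of intervals of level $\ell$. Therefore
$$p(H)=\frac N{d^2}\sum_{\ell=1}^dy_\ell^2\rho_\ell,\qquad P=\Big(1-\frac1k\Big)\frac N{d^2}\sum_{\ell=1}^dy_\ell^2.$$

We have $|\Psi_\ell|\le K(z_\ell+1/d)$, $|y_{\ell+1}^2-y_\ell^2|\le2y_\ell+1$ and $y_0=y_d=0$. Summation by parts gives
$$\begin{aligned}\sum_{\ell=1}^dy_\ell^2\Big(\rho_\ell-\frac14-\frac1{d^2}\Big)&\le\sum_{\ell=0}^{d-1}\Big((y_{\ell+1}^2-y_\ell^2)\Psi_\ell-\frac{y_\ell^2z_\ell^2}2\Big)\\&\le\sum_{\ell=0}^{d-1}\Big(2K+2Ky_\ell z_\ell-\frac{y_\ell^2z_\ell^2}2\Big)\le d(2K+2K^2).\end{aligned}$$
Since $\sum_\ell y_\ell^2=\Theta(d^3)$ and $K=O(\log d)$, the lemma follows. ∎

### 5.3 From Weights to Predicates

The example in Section 4.2 shows that a bound on $\Delta(I)$ does not by itself give the same bound on $\mathrm{OPT}(I)$. We therefore choose $I$ so that it has a small intersection with every $Q$ that Scan can produce.

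**Theorem 9.** For every large $m$ there is an acyclic $I$ with $m$ predicates on which the algorithm of Lemma 4 asks at most
$$\frac m4+O\!\left(\frac{m(\log\log m)^4}{\log^2m}\right)$$
membership queries, for every target.

*Proof.* Take the largest $d$ with $N=d^{2d}\le m^{1/200}$. Then $d=\Theta(\log m/\log\log m)$. Let $M$ be the least positive integer with $(1-1/N)M^2P\ge m$. Put $n=NM$ and $\mu=M^2P$.

Since $n^2\ge\mu\ge m$, we have $N\le n^{1/100}$. In particular, $M\ge N$. It follows that
$$\mu=(1+O(1/N))\,m,\qquad \mu/N\ge n^2/N^3\ge n^{1.97}.$$

Cut $[n]$ into consecutive intervals $V_1,\dots,V_N$ of size $M$. For $a<b$, put each pair of $V_a\times V_b$ in $I_0$ independently with probability $p(a,b)$. Then $\mathbb E|I_0|=\mu$.

Let $\mathcal Q$ be the family of sets $Q$ that Scan produces as $J$ ranges over all graphs on $[n]$. It does not depend on $I_0$. By Lemma 3, $\ln|\mathcal Q|=O(n^{23/12}\log n)$.

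Fix $Q\in\mathcal Q$. Choose $v_a\in V_a$ uniformly and independently, and let $H=\{(a,b):(v_a,v_b)\in Q\}$. The chosen vertices contain a bad triple with probability at most
$$O(n^{35/12}/M^3)=O(N^3n^{-1/12})\le1/N.$$
Otherwise $H$ is reduced. By Lemma 8,
$$\mathbb E|Q\cap I_0|=M^2\,\mathbb E\,p(H)\le\big(\tfrac14+\varepsilon_d+\tfrac1N\big)\mu.$$

Both $|Q\cap I_0|$ and $|I_0|$ are sums of at most $n^2$ independent indicators. By Hoeffding's inequality, each deviates from its mean by $\mu/N$ or more with probability at most $2\exp(-2n^{1.94})$. Since $1.94>23/12$, a union bound gives an $I_0$ with $|I_0|\ge m$ and
$$|Q\cap I_0|\le\big(\tfrac14+\varepsilon_d+\tfrac2N\big)\mu\qquad\text{for all }Q\in\mathcal Q.$$

Let $I$ consist of any $m$ edges of $I_0$. The additive term in Lemma 4 is at most $\mu/N$. So the algorithm asks at most $(\frac14+O(\log^2d/d^2))m$ queries. ∎

By Theorems 5 and 9, we obtain:

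**Theorem 10.** The bounds (1) hold, and they also hold with $\Delta(I)$ in place of $\mathrm{OPT}(I)$. In particular, over nonempty acyclic sets, the supremum of the ratio between the worst-case query count of SPEX and $\mathrm{OPT}(I)$ is 4, and it is not attained.

## 6 Related Work

**Learning predicates.** The model, SPEX and the bound in Lemma 1 are due to Bshouty et al. (2017). Bshouty and Makhoul (2018) bound the extended teaching dimension by the degree $D$ of the Hasse diagram of the class. They obtain an $O(D/\log D)$ approximation in time polynomial in the size of the class. For variable inequalities the class has exponential size and $D\ge|I|/4$, so their bounds do not determine the ratio studied here.

**Subgraphs of acyclic digraphs.** Alon et al. (2007) studied the analogous problem for directed cuts, which are the reduced graphs with no path of length two. Their bound $m/4+O(m^{4/5})$ and Theorem 10 show that the two problems have different second-order terms.

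A graph is reduced exactly when it contains no monotone cycle. Reiher et al. (2025) asked what fraction of the edges of an ordered graph can always be kept while avoiding one monotone cycle. Bradač et al. (2025) describe such relative Turán densities by palettes. Their method may also yield the leading constant $1/4$ for $\Delta$. Our contribution is the nearly exact rate, and the fact that a learner attains it. The idea of spreading the edges over many scales comes from Arman, Rödl and Sales (2022) and Reiher et al. (2025).

**Techniques.** A small set $S$ that determines a larger set $Q$, followed by a union bound, is the scheme of the container method (Kleitman and Winston, 1982; Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). The sign rule in Scan follows the idea of approachability (Blackwell, 1956). Inequality (5) below adapts the proof of Mantel's theorem by a largest independent set. The function $\phi$ is the usual convex function of $L\log L$ martingale inequalities.

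## 7 Conclusion

The bound of one query per variable inequality can be improved by any factor below 4 on suitable sets, and by a factor of 4 on none. On dense sets, the optimum is attained asymptotically in polynomial time. A factor $(\log\log m)^4$ remains open in the second-order term. We also do not know the best ratio that a polynomial time learner can guarantee on all sparse sets.

## Appendix A. Proof of Lemma 7

**Splits.** A *split* of an interval $W$ is a partition $(A,B,C)$ such that every pair $(u,v)\in\bar H$ inside $W$ has $u\in A$ or $v\in C$. Its *profile* is $(a,b)$, where
$$|A|=a|W|,\qquad|B|=(\tfrac12+b)|W|.$$
A split restricts to a split of each subinterval.

The set $B$ is an antichain, so $b\le z(W)$. Equality can be attained: take a largest antichain as $B$, the vertices of $W$ strictly below some member of $B$ as $A$, and the rest as $C$.

Put $\tau(W)=|z(W)|+\sigma\le1$ and
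$$\Lambda(W)=\max_{\text{splits of }W}\big(b+\tau(W)a^2\big).$$
Then $z(W)\le\Lambda(W)\le z(W)+\tau(W)$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1/(|t|+\sigma)$. On $[-\frac12,\frac12]$ we have $|\phi'|\le\lambda:=\ln(1+1/\sigma)$. Our potential is
$$\Psi=405\big(2\Lambda+18\phi(z)+(3+18\lambda)z\big).$$
It satisfies $|\Psi(W)|\le405(7+36\lambda)\tau(W)$, as required.

**Notations.** Fix $W$ and its parts $W_1,\dots,W_k$. Indices are taken modulo $k$, and $\langle\cdot\rangle$ is the average over $i$. For a function $f$ on intervals, let $\nabla f=\langle f(W_i)\rangle-f(W)$. Write $z,\tau$ for the values at $W$ and $z_i,\tau_i$ for those at $W_i$. Let $\xi_i=z_i-z$.

We use two splits of $W$.

- The first has profile $(a,b)$ with $b=z$.
- The second has profile $(a',b')$ and attains $\Lambda(W)$, so $b'\ge z-\tau$.

Their restrictions to $W_i$ have profiles $(a_i,b_i)$ and $(a_i',b_i')$, which average to the profiles on $W$. Define
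$$g=\langle\xi_i\rangle,\qquad Y=\Big\langle\frac{\xi_i^2}{\tau+|\xi_i|}\Big\rangle,\qquad V=\langle(a_i'-a')^2\rangle,\qquad\Gamma=g+Y+\tau V.$$
All four are nonnegative, because $g=\langle z_i-b_i\rangle\ge0$.

We have $|\xi|=\frac{\xi^2}{\tau+|\xi|}+\frac{\tau|\xi|}{\tau+|\xi|}$. This gives $\langle|\xi_i|\rangle\le\tau+Y$. With the AM–GM inequality it also gives, for $|t_i|\le1$ and $\kappa>0$,
$$\langle|\xi_it_i|\rangle\le\kappa\tau\langle t_i^2\rangle+\Big(1+\frac1{4\kappa}\Big)Y.\tag{3}$$

**Step 1: the potential pays for $\Gamma$.** Between $z$ and $z_i$ we have $\phi''\ge1/(\tau+|\xi_i|)$. By Taylor's theorem,
$$\nabla\phi(z)\ge Y/2-\lambda g.$$
Restricting the second split to each $W_i$ gives
$$\nabla\Lambda\ge\langle\tau_ia_i'^2\rangle-\tau a'^2=\tau V+a'^2\langle\tau_i-\tau\rangle+\langle(\tau_i-\tau)(a_i'^2-a'^2)\rangle.$$
Here $\langle\tau_i-\tau\rangle\ge|z+g|-|z|\ge-g$. The last term is at least $-2\langle|\xi_i(a_i'-a')|\rangle$. By (3) with $\kappa=1/4$,
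$$\nabla\Lambda\ge\tau V/2-g-4Y.$$
Since $\nabla z=g$, these two estimates give
$$\Gamma\le2\nabla\Lambda+3g+9Y\le\nabla\Psi/405.$$

It remains to prove
$$\rho(W)\le\tfrac14+\sigma^2-\tfrac12z^2+405\,\Gamma.\tag{4}$$
We may assume that $\rho(W)\ge\frac14-z^2$, since otherwise (4) is immediate.

**Step 2: counting edges.** Let $r_i=H(W_i,W_{i+1})/s^2$ for $i<k$, and let $r_k=0$. Then $\rho(W)=\langle r_i\rangle$.

Every edge inside $W$ starts in $A$ or ends in $C$. Since $H$ is reduced, the out-neighbours of a vertex form an antichain, and so do its in-neighbours. Hence
$$r_i\le R_i:=a_i\big(\tfrac12+z_{i+1}\big)+\big(\tfrac12-b_{i+1}-a_{i+1}\big)\big(\tfrac12+z_i\big).\tag{5}$$
This also holds for $i=k$, because $R_k\ge0$. The second split gives $r_i\le R_i'$ in the same way.

Let $\delta_i=a_i-a_{i+1}$ and $\delta_i'=a_i'-a_{i+1}'$. Both have average zero. Shifting indices in (5) gives
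$$\langle R_i\rangle=\big\langle(\tfrac12-b_{i+1})(\tfrac12+z_i)\big\rangle+\langle\xi_i(\delta_{i-1}+\delta_i)\rangle.$$
Replacing $b_{i+1}$ by $z_{i+1}$ lowers the first term by at most $g$, and turns it into $\frac14-\langle z_iz_{i+1}\rangle$. Moreover,
$$\langle z_iz_{i+1}\rangle=z^2+2zg+\langle\xi_i\xi_{i+1}\rangle\ge z^2-g-\langle\xi_i^2\rangle\ge z^2-g-2Y.$$
Applying (3) twice with $\kappa=1/800$ to the second term, we obtain
$$\rho(W)\le\tfrac14-z^2+404\,\Gamma+\tfrac1{400}\tau\langle\delta_i^2\rangle.\tag{6}$$

**Step 3: comparing the two splits.** The potential controls $\delta_i'$, whereas (6) involves $\delta_i$. These are close because both splits give nearly tight bounds on the same numbers $r_i$.

By (5),
$$R_i=\tfrac14+\tfrac12\delta_i+e_i,\qquad|e_i|\le\tfrac12|b_{i+1}|+|z_i|+|z_{i+1}|,$$
and likewise for $R_i'$, with an error $e_i'$. We have $\langle|z_i|\rangle\le2\tau+Y$ and
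$$\langle|b_i'|\rangle\le\langle|z_i|\rangle+\langle z_i-b_i'\rangle\le3\tau+Y+g.$$
The same bound holds for $b_i$. So $\langle|e_i|\rangle$ and $\langle|e_i'|\rangle$ are both at most $6(\tau+\Gamma)$.

Since $r_i\le\min(R_i,R_i')$, we have $|R_i-R_i'|\le R_i+R_i'-2r_i$. Therefore
$$\tfrac12\langle|\delta_i-\delta_i'|\rangle\le\tfrac12-2\rho(W)+2\langle|e_i|+|e_i'|\rangle\le2z^2+24(\tau+\Gamma)\le25(\tau+\Gamma).$$
As $|\delta_i+\delta_i'|\le2$ and $\langle\delta_i'^2\rangle\le4V$, it follows that
$$\tau\langle\delta_i^2\rangle\le4\tau V+100\tau(\tau+\Gamma)\le100\tau^2+104\,\Gamma.$$
Substituting in (6) gives $\rho(W)\le\frac14-z^2+\frac14\tau^2+405\,\Gamma$. Since $\tau^2\le2z^2+2\sigma^2$, this proves (4). ∎
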